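# A Short Proof of the Tight Ratio 2 for Deterministic Online Busy Time Scheduling of Uniform or Agreeable Jobs with Unbounded Parallelism

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider online busy time scheduling. Jobs arrive over time, each must run without interruption between its release time and its deadline, and a machine is paid for whenever it runs at least one job. The main result of Albers and van der Heijden is that, with unbounded parallelism, the best deterministic competitive ratio is exactly 2, both for uniform jobs and for agreeable deadlines.

We give a short, self-contained proof. The lower bound uses an adversary with a single release rule, and both upper bounds follow from one inequality about a single job. Separately, for bounded parallelism and lookahead at least the largest processing time, we turn the algorithm of Koehler and Khuller into an 8-competitive one.

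## 1 Introduction

A rented machine costs the same whether it runs one job or many, so a scheduler saves money by making jobs overlap. Busy time scheduling asks how well this can be done under deadlines.

An instance is a finite set $J$ of jobs. Job $j$ has a release time $r_j$, a deadline $d_j$ and a processing time $0<p_j\le d_j-r_j$. A schedule picks a start time $s_j\in[r_j,d_j-p_j]$ and runs $j$ on one machine during $[s_j,s_j+p_j)$. Any number of machines may be used, and each runs at most $g$ jobs at once. We write $Sp(X)$ for the total length, or *span*, of a set $X$ of times. The *busy time* is the sum, over all machines, of the span of the times at which the machine runs a job. For $g=\infty$ one machine suffices, and the busy time is
$$Sp\Big(\bigcup_{j\in J}[s_j,s_j+p_j)\Big).$$
An instance is *uniform* if all $p_j$ are equal, and *agreeable* if $r_i<r_j$ implies $d_i\le d_j$.

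An online algorithm learns of job $j$ at time $r_j$. It is *$c$-competitive* if its busy time $ALG$ and the optimal busy time $OPT$ satisfy $ALG\le c\cdot OPT$ on all instances. All algorithms below are deterministic.

For arbitrary jobs and $g=\infty$, Koehler and Khuller [6] gave a 5-competitive algorithm, and Liu and Tang [9] proved a lower bound of 4. Ren and Tang [10] analysed a batching algorithm whose ratio is $1+p_{\max}/p_{\min}$, which is 2 for uniform jobs.

Albers and van der Heijden [1] stated that 2 is the exact ratio for uniform jobs and for agreeable deadlines. Their upper bound for agreeable deadlines uses a structural lemma of Fong et al. [4]. It makes three kinds of charges to the connected components of an optimal schedule, deferring some from one component to the next.

Liu, Khuller and Tang [8] report that the lower bound proof in [1] is incorrect, and give a more involved proof that they credit to Călinescu. That adversary has three possible responses to a start, one of which inserts a job with no slack. The analysis separates two types of iterations and compares two offline schedules on each maximal run of the second type. It is the simplest complete proof of the lower bound that we found in the literature.

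### 1.1 Our contributions

Section 2 proves that the optimal deterministic ratio for $g=\infty$ is 2 on uniform instances and on agreeable instances (Theorem 2). It uses no outside result.

The lower bound (Theorem 1) keeps two ideas of [1], which also appear in [8]: answer each start with a new job, and let the offline schedule skip every second group. What changes is how deadlines are set. We measure them from the beginning of the algorithm's current busy interval, and place them so far away that the input ends before this interval can reach them. One release rule then handles every algorithm, and there are no types of iterations to distinguish.

For the upper bound we use the algorithm of Ren and Tang [10] and cut time at the deadlines of its flag jobs. Each batch costs at most what the optimum pays in two consecutive pieces (Lemma 1). This replaces both the structural lemma and the charging scheme of [1]. Călinescu et al. [2] used a similar two-piece argument for agreeable unit jobs in discrete time. Here the jobs have arbitrary lengths and may join a batch that is already running. The uniform upper bound already had short proofs [8, 10], and Lemma 1 includes it at no extra cost.

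Section 3 is independent of the main theorem. For finite $g$ and lookahead at least $p_{\max}$, it lowers the ratio 9 of [1] to 8 (Theorem 3). Like [1], it uses the algorithm of [6] as a subroutine. We do not revisit the results of [1] on uniform jobs with finite $g$.

## 2 Unbounded parallelism

Throughout this section $g=\infty$. The *components* of a union of intervals are its maximal intervals.

### 2.1 Uniform jobs

Fix an online algorithm $\mathcal A$ and an integer $k\ge2$, and let $\epsilon=1/k$. All jobs have length 1. The adversary first releases a job at time 0 with deadline 1, and then applies the following rule.

> Whenever $\mathcal A$ starts a job, say at time $s$, let $U$ be the union of the intervals $[s_j,s_j+1)$ of all jobs started so far, including this one. If $Sp(U)\ge k$, end the input. Otherwise release one job at time $s+\epsilon$ with deadline $t+k+1$, where $t$ is the left endpoint of the component of $U$ containing $s$.

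The new job is feasible, because $[t,s+1)\subseteq U$ gives $s+1<t+k$. At most one job waits at any time, and consecutive starts are at least $\epsilon$ apart. Each start therefore adds at least $\epsilon$ to $Sp(U)$, so the input ends. Since $t$ never decreases, the instance is agreeable.

**Theorem 1.** *For $g=\infty$, no deterministic online algorithm has a competitive ratio below 2, even on instances that are both uniform and agreeable, and even if an additive constant is allowed.*

*Proof.* Let $I_1,\dots,I_m$ be the components of the final set $U$ from left to right, with $I_i=[t_i,e_i)$. By the stopping rule, $ALG\ge k$. Each component has length at least 1, and the span was below $k$ before the last start, so $m\le k$.

Let $G_i$ be the set of jobs released in answer to starts in $I_i$. These jobs share the deadline $t_i+k+1$. For $i<m$, all of $G_i$ can be run in either of two places.

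1. *In $[t_i,e_i+\epsilon)$.* Start each job at its release time.
2. *In $I_{i+1}$.* The job that $\mathcal A$ starts at $t_{i+1}$ is the last one released in $G_i$. The others have earlier release times and the same deadline, so they can start at $t_{i+1}$ too.

One of $i$ and $i+1$ is odd and the other is even. Hence the intervals $[t_i,e_i+\epsilon)$ with odd $i$ suffice to run $G_1,\dots,G_{m-1}$, and so do those with even $i$. In either schedule, the first job and the group $G_m$ need at most one further unit of time each. Adding the costs of the two schedules gives
$$2\cdot OPT\le\sum_{i=1}^m(e_i-t_i+\epsilon)+4\le ALG+5.$$
As $ALG\ge k$ and $k$ is arbitrary, no bound $ALG\le c\cdot OPT+\beta$ with constants $c<2$ and $\beta$ can hold. ∎

**Remark 1.** In [1], agreeable is defined by $r_i\le r_j\Leftrightarrow d_i\le d_j$. Read literally, this forbids equal deadlines for different release times. Theorem 1 also holds for this narrower class.

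Add $\epsilon^2(s-t)<\epsilon$ to the deadline in the rule, so that deadlines strictly increase. In item 2, start $G_i$ at $t_{i+1}-\epsilon$. This is feasible because the deadlines in $G_i$ differ by less than $\epsilon$, and the release times are at most $e_i-1+\epsilon\le t_{i+1}-\epsilon$. With the intervals $[t_i-\epsilon,e_i+\epsilon)$, the same count gives $2\cdot OPT\le ALG+6$.

### 2.2 Agreeable setting

We treat agreeable and uniform instances together. We assume only that all jobs $j,f$ satisfy
$$r_j<r_f\ \text{ and }\ d_f<d_j\quad\Longrightarrow\quad p_f\ge p_j.\tag{$*$}$$
In an agreeable instance the premise never holds. In a uniform instance the conclusion always holds.

> **Algorithm Batch+** [10]. Set $b_0=-\infty$. For $i=1,2,\dots$:
>
> 1. Wait until some job $f_i$ released after $b_{i-1}$ reaches its latest start time $a_i=d_{f_i}-p_{f_i}$, breaking ties arbitrarily. Call $f_i$ a *flag job* and set $b_i=d_{f_i}$.
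> 2. *Batch $i$* consists of the jobs released in $(b_{i-1},b_i]$. Start each of them at $s_j=\max\{r_j,a_i\}$.

The schedule is feasible, since no job released after $b_{i-1}$ has its latest start time before $a_i$.

Let $m$ be the number of batches and put $b_{m+1}=\infty$. Fix an optimal schedule and let $x_i$ be its busy time within $(b_{i-1},b_i]$. Thus $x_1+\dots+x_{m+1}=OPT$.

**Lemma 1.** *If $(*)$ holds, then every job $j$ of batch $i$ finishes by time $a_i+x_i+x_{i+1}$.*

*Proof.* We split $(b_{i-1},b_{i+1}]$ at $r_j$.

*The optimum is busy for at least $s_j-a_i$ in $(b_{i-1},r_j]$.* The algorithm runs $f_i$ during $[a_i,b_i)$, so by time $r_j$ it has run $f_i$ for exactly $\max\{0,r_j-a_i\}=s_j-a_i$. The optimum cannot start $f_i$ later than $a_i$, so it has run $f_i$ for at least as long. All of this happens after $b_{i-1}$.

*The optimum is busy for at least $p_j$ in $(r_j,b_{i+1}]$.* If $d_j\le b_{i+1}$, it runs $j$ there. Otherwise $i<m$, and the flag job $f=f_{i+1}$ satisfies $r_j\le b_i<r_f$ and $d_f=b_{i+1}<d_j$. Then the optimum runs $f$ there, and $p_f\ge p_j$ by $(*)$.

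Adding the two bounds gives $s_j-a_i+p_j\le x_i+x_{i+1}$. ∎

**Theorem 2.** *For $g=\infty$, Batch+ is 2-competitive on uniform instances, and on agreeable instances with arbitrary processing times. On neither class does any deterministic online algorithm have a smaller ratio.*

*Proof.* By Lemma 1, batch $i$ runs within $[a_i,a_i+x_i+x_{i+1})$. Therefore
$$ALG\le\sum_{i=1}^m(x_i+x_{i+1})\le2\cdot OPT.$$
Theorem 1 gives the lower bound for both classes. ∎

**Remark 2.** For unit jobs, [1] and [8] also analyse the variants that set $b_i=a_i+\alpha$ for a fixed $\alpha\in[0,1]$. Theorem 2 does not need these, but a similar count shows that they are 2-competitive.

Let $\sigma_i$ be the optimal start time of $f_i$, so that $\sigma_i\le a_i$ and $\sigma_{i+1}>a_i+\alpha$. Put $y_i=\min\{1,\sigma_{i+1}-\sigma_i\}$ for $i<m$, and $y_m=1$. Then $y_i\ge\alpha$ and $\sum_{i=1}^m y_i\le OPT$. Set $a_{m+1}=\infty$ and $y_{m+1}=y_1$. The algorithm's busy time in $[a_i,a_{i+1})$ is at most
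$$\min\{1+\alpha,\ a_{i+1}-a_i\}\le y_i+y_{i+1}.$$
Indeed, either one of $y_i,y_{i+1}$ equals 1, or their sum is $\sigma_{i+2}-\sigma_i\ge a_{i+1}-a_i$. Summing over $i$ gives $ALG\le2\cdot OPT$.

## 3 Bounded parallelism

Now let $g$ be finite and the jobs arbitrary. With *lookahead* $\ell$, the algorithm knows $\ell$ and learns of job $j$ at time $r_j-\ell$. We use one published result, due to Koehler and Khuller [6]: for $g=\infty$ and arbitrary jobs, there is a deterministic 5-competitive online algorithm without lookahead.

As in [1, 5, 6], we fix the start times first and choose machines afterwards. We simulate the algorithm of [6] a time $\ell$ ahead, so that the interval $[s_j,s_j+p_j)$ is known at time $s_j-\ell$. We then sort these intervals into initially empty *layers* $L_1,L_2,\dots$. Layers of small overlap appear in [7], and layers that cover all later ones appear in [1].

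> **Algorithm Layers.** At each integer multiple $T$ of $\ell$, let $R$ be the set of job intervals that start in $[T,T+\ell)$. For $i=1,2,\dots$, until $R$ is empty: choose an inclusion-minimal $M\subseteq R$ such that the intervals of $L_i\cup M$ cover all intervals of $R$, and move $M$ from $R$ to $L_i$.

The loop ends, since an empty layer receives at least one interval.

**Lemma 2.** *If $\ell\ge p_{\max}$, then every time $t$ lies in at most three intervals of any one layer.*

*Proof.* Let $T$ be the multiple of $\ell$ with $t\in[T,T+\ell)$. Only intervals added at time $T-\ell$ or $T$ can contain $t$. By minimality, no member of $M$ is covered by the other intervals of $L_i\cup M$. Among any three intervals through $t$, one is covered by the other two. Hence each of the two steps adds at most two intervals through $t$.

Suppose both steps add two. An interval from the earlier step contains $[T,t]$. Together with the new interval that ends last, it covers the other new interval. This contradicts minimality. ∎

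**Theorem 3.** *For every finite $g$, online busy time scheduling with lookahead $\ell\ge p_{\max}$ has a deterministic 8-competitive algorithm.*

*Proof.* Following [3], we view a machine as $g$ *tracks*, each running one job at a time. Machine $h$ owns tracks $(h-1)g+1,\dots,hg$. When a job of $L_i$ starts, place it on a free track among $3i-2$, $3i-1$ and $3i$. One is free by Lemma 2.

Let $N(t)$ be the number of jobs running at time $t$. If one of them belongs to $L_i$, then each of $L_1,\dots,L_i$ covers $t$, so $N(t)\ge i$. Hence only tracks with index at most $3N(t)$ are in use, and at most $\lceil 3N(t)/g\rceil$ machines are busy. Integrating over the times with $N(t)>0$ gives
$$ALG\le Sp\Big(\bigcup_{j\in J}[s_j,s_j+p_j)\Big)+\frac3g\sum_{j\in J}p_j.$$
The first term is at most $5\cdot OPT$ by [6], since removing the capacity cannot increase the optimum. The second is at most $3\cdot OPT$, since a machine does at most $g$ units of work per unit of busy time. ∎
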